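\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{xspace}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ppad}{\textup{\textsf{PPAD}}\xspace}
\newcommand{\pcircuit}{\textup{\textsc{Pure-Circuit}}\xspace}
\newcommand{\PURE}{\textup{\textsf{PURIFY}}\xspace}
\newcommand{\NOR}{\textup{\textsf{NOR}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfx}{\mathbf{x}}

\title{A Simpler Proof of Tight Inapproximability for\\
Well-Supported Equilibria in Directed Public Goods Games}
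\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In a binary best-shot public goods game on a directed graph, each
player may pay a price $p \in (0,1)$ to produce a good of value $1$, which its
out-neighbors then enjoy for free. Do Dinh and Hollender (2024) proved, by a
reduction from \pcircuit, that finding an $\eps$-well-supported Nash equilibrium
of such a game is \ppad-hard for all constants $p \in (0,1)$ and
$0 \le \eps < \min\{p,1-p\}$. We give a simpler proof of their theorem from the
same starting point. Every node of the circuit becomes a block of players, and
blocks are joined by complete bipartite graphs and perfect matchings. The
gadgets have depth at most two whatever the value of $\eps$, and their analysis
needs no induction.
\end{abstract}

\section{Introduction}

A \emph{public} good serves people who did not pay for it. A lamp over one
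doorway also lights the next, and a town that cleans its stretch of a river
helps the towns downstream. Anyone who wants such a good must therefore choose
between paying for it and hoping that somebody else will. Bramoull\'e and
Kranton~\cite{BK07} studied this choice on a graph whose edges record who
benefits from whom. As the river shows, the edges may well be directed.

This note concerns the binary \emph{best-shot} version of the game. The good is
indivisible, it costs $p \in (0,1)$ to produce, and a player gains $1$ if it or
at least one of its in-neighbors produces it. On an undirected graph, any
maximal independent set of producers is a pure Nash equilibrium~\cite{BK07}. A
directed odd cycle has no pure equilibrium, so on directed graphs one turns to
mixed equilibria and their approximations.

Papadimitriou and Peng~\cite{PP23} showed that finding an $\eps$-well-supported
Nash equilibrium on directed graphs is \ppad-hard for some small constant
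$\eps>0$. Do Dinh and Hollender~\cite{DH24} extended the hardness to every fixed
price $p$ and every constant $\eps < \min\{p,1-p\}$. Their range cannot be
enlarged, since the problem is trivial outside it. For recent algorithmic work
on the same model, see Kanellopoulos and Melissourgos~\cite[Appendix~F.2]{KM26}.

The proof in~\cite{DH24}, which is the only earlier proof of the tight bound that
we know of, reduces from the \pcircuit problem of Deligkas et al.~\cite{DFHM22}.
Nearly all of its work goes into one gate, called \PURE. The gadget for this
gate is a path of $2l+1$ auxiliary players, where
$l=\lceil \log(p-\eps)/\log(p+\eps)\rceil$, with a further player that collects
edges from the input and from every second player of the path. A forward
induction along the path shows that pure inputs are copied. A backward induction
shows that if the output at the end of the path mixes, then the strategies along
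the path lie in $[1-p-\eps,\,1-p+\eps]$. This forces the collecting player, and
through it the other output, to be pure.

\paragraph*{Our contribution.}
We prove the same theorem, for all constants $p \in (0,1)$ and
$0 \le \eps<\min\{p,1-p\}$ (Theorem~\ref{thm:main}), without the path, the two
inductions, or the interval that is carried along the path. We represent a
circuit node by a block of players, and let both outputs of a \PURE gate read
one auxiliary block. The first output reads it through a complete bipartite
graph, and the second through a perfect matching. A single product of
probabilities then shows that one of the outputs is pure. The only result that we
use without proof is the hardness of \pcircuit, in the same form as
in~\cite{DH24}.

\section{Preliminaries}

We first describe the game and its equilibrium conditions, and then the problem
from which we reduce.

\subsection{Public Goods Games}

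\begin{definition}[Public goods game]
A \emph{binary public goods game} consists of a price $p\in(0,1)$ and a directed
graph, without loops or parallel edges, whose vertices are the players. We write
$N(i)$ for the set of in-neighbors of player $i$. Each player either
\emph{produces} or \emph{abstains}. Producing pays $1-p$. Abstaining pays $1$ to
player $i$ if some member of $N(i)$ produces, and $0$ otherwise.
\end{definition}

In a \emph{strategy profile} $\bfs$, each player $i$ produces with probability
$s_i\in[0,1]$, independently of the others. The probability that no in-neighbor
of $i$ produces is
\[
q_i=\prod_{j\in N(i)}(1-s_j).
\]
Thus player $i$ expects $1-p$ from producing and $1-q_i$ from abstaining.

\begin{definition}[Well-supported equilibrium]
Let $\eps\ge 0$. A profile $\bfs$ is an \emph{$\eps$-well-supported Nash
equilibrium} ($\eps$-WSNE) if every action that a player uses with positive
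probability has expected payoff within $\eps$ of that player's best action.
Equivalently, for every player $i$,
\begin{align}
s_i<1 &\implies q_i\le p+\eps, \label{eq:abstain}\\
s_i>0 &\implies q_i\ge p-\eps. \label{eq:produce}
\end{align}
\end{definition}

As noted in~\cite{DH24}, the all-ones profile meets these conditions when
$\eps\ge p$, and the all-zeros profile meets them when $\eps\ge 1-p$. In the
remaining range, each player computes the \NOR of its in-neighbors.

\begin{lemma}\label{lem:nor}
Let $0\le\eps<\min\{p,1-p\}$, let $\bfs$ be an $\eps$-WSNE, and let $i$ be a
player. If $s_j=0$ for all $j\in N(i)$, then $s_i=1$. If $s_j=1$ for some
$j\in N(i)$, then $s_i=0$.
\end{lemma}

\begin{proof}
In the first case $q_i=1>p+\eps$, so $s_i=1$ by \eqref{eq:abstain}. In the second
case $q_i=0<p-\eps$, so $s_i=0$ by \eqref{eq:produce}.
\end{proof}

\subsection{\texorpdfstring{\pcircuit}{Pure-Circuit}}

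\begin{definition}[\pcircuit~\cite{DFHM22}]
An instance consists of a finite set $V$ of nodes and a set $G$ of gates. Each
gate involves three distinct nodes, every node is an output of exactly one gate,
and cycles are allowed. The task is to find an assignment
$\bfx\colon V\to\{0,1,\bot\}$ that satisfies every gate, in the following sense.
\begin{itemize}
\item A gate $(\NOR,u,v,w)$ has inputs $u,v$ and output $w$. If
$\bfx[u]=\bfx[v]=0$, it requires $\bfx[w]=1$. If $\bfx[u]=1$ or $\bfx[v]=1$, it
requires $\bfx[w]=0$.
\item A gate $(\PURE,u,v,w)$ has input $u$ and outputs $v,w$. If
$\bfx[u]\in\{0,1\}$, it requires $\bfx[v]=\bfx[w]=\bfx[u]$. On every input, it
requires at least one of $\bfx[v],\bfx[w]$ to lie in $\{0,1\}$.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite{DFHM22}}]\label{thm:pc}
\pcircuit, as defined above, is \ppad-complete.
\end{theorem}

\section{Reduction from \texorpdfstring{\pcircuit}{Pure-Circuit}}

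We keep two ideas from~\cite{DH24}: a player acts as a \NOR gate, and enough
factors of size at most $p+\eps$ have a product below $p-\eps$. Two other
ingredients appear in the work of Deligkas et al.~\cite{DFHM23} on graphical
games. They represent a node by a block of players~\cite[Section~4]{DFHM23}, and
they purify by letting two outputs with different payoff tables read the same
parallel copies of the input~\cite[Section~3]{DFHM23}. In a public goods game all
players have the same payoff rule, so the two outputs can differ only in their
wiring. The new step is to wire one of them by a matching, and to read a block
as $1$ as soon as a single member produces with certainty.

\begin{theorem}[Do Dinh and Hollender~\cite{DH24}]\label{thm:main}
Fix $p\in(0,1)$ and $0\le\eps<\min\{p,1-p\}$. Given a directed graph, finding an
$\eps$-WSNE of its binary public goods game with price $p$ is \ppad-hard.
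\end{theorem}

\begin{proof}
Since $p+\eps<1$ and $p-\eps>0$, we can fix a positive integer $k$ with
$(p+\eps)^k<p-\eps$.

\medskip\noindent\textbf{Construction.}
Let $(V,G)$ be an instance of \pcircuit. Replace each node $u\in V$ by a block
$B_u=\{u_1,\dots,u_k\}$ of players, and wire the gates as follows (see
Figure~\ref{fig:gadgets}).
\begin{itemize}
\item For $(\NOR,u,v,w)$, set $N(w_j)=B_u\cup B_v$ for all $j$.
\item For $(\PURE,u,v,w)$, add a new block $B_c=\{c_1,\dots,c_k\}$ and set, for
all $j$,
\[
N(c_j)=B_u,\qquad N(v_j)=B_c,\qquad N(w_j)=\{c_j\}.
\]
\end{itemize}
Every node is an output of exactly one gate, so every neighborhood is specified
exactly once. There are no loops, because the nodes of a gate are distinct. Given
an $\eps$-WSNE $\bfs$ of this game, define for each $u\in V$
\[
\bfx[u]=\begin{cases}
0 & \text{if $s_{u_j}=0$ for all $j$,}\\
1 & \text{if $s_{u_j}=1$ for some $j$,}\\
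\bot & \text{otherwise.}
\end{cases}
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  pl/.style={circle,draw,inner sep=0,minimum size=2.6mm},
  ed/.style={-{Latex[length=1.4mm]},gray},
  mt/.style={-{Latex[length=2mm]},thick}]
\foreach \j in {1,2,3}{
  \node[pl] (nu\j) at (0,{0.55*\j+1.1}) {};
  \node[pl] (nv\j) at (0,{0.55*\j-1.1}) {};
  \node[pl] (nw\j) at (2.8,{0.55*\j}) {};
  \node[pl] (pu\j) at (6,{0.55*\j}) {};
  \node[pl] (pc\j) at (8.5,{0.55*\j}) {};
  \node[pl] (pv\j) at (11.3,{0.55*\j+1.1}) {};
  \node[pl] (pw\j) at (11.3,{0.55*\j-1.1}) {};
}
\foreach \i in {1,2,3}{
  \foreach \j in {1,2,3}{
    \draw[ed] (nu\i) -- (nw\j);
    \draw[ed] (nv\i) -- (nw\j);
    \draw[ed] (pu\i) -- (pc\j);
    \draw[ed] (pc\i) -- (pv\j);
  }
}
\foreach \j in {1,2,3}{\draw[mt] (pc\j) -- (pw\j);}
\node at (-0.6,2.2) {$B_u$};
\node at (-0.6,0) {$B_v$};
\node at (3.4,1.1) {$B_w$};
\node at (5.4,1.1) {$B_u$};
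\node at (8.4,2.2) {$B_c$};
\node at (11.9,2.2) {$B_v$};
\node at (11.9,0) {$B_w$};
\node at (1.4,-1.3) {\NOR gadget};
\node at (8.6,-1.3) {\PURE gadget};
\end{tikzpicture}
\caption{The wiring for $k=3$. The matching is drawn in bold.}
\label{fig:gadgets}
\end{figure}

\medskip\noindent\textbf{Correctness.}
As $k$ is a constant, both the game and $\bfx$ are computed in polynomial time.
By Theorem~\ref{thm:pc}, it remains to check that $\bfx$ satisfies every gate.

\medskip\noindent\textbf{\NOR gates.}
If $\bfx[u]=\bfx[v]=0$, then Lemma~\ref{lem:nor} gives $s_{w_j}=1$ for all $j$,
so $\bfx[w]=1$. If $\bfx[u]=1$ or $\bfx[v]=1$, then it gives $s_{w_j}=0$ for all
$j$, so $\bfx[w]=0$.

\medskip\noindent\textbf{\PURE gates.}
If $\bfx[u]=b\in\{0,1\}$, then Lemma~\ref{lem:nor} gives $s_{c_j}=1-b$ for all
$j$, and then $s_{v_j}=s_{w_j}=b$ for all $j$. Hence $\bfx[v]=\bfx[w]=b$.

Finally, on every input we have $\bfx[w]=1$ or $\bfx[v]=0$. Indeed, if
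$\bfx[w]\ne1$, then $s_{w_j}<1$ for all $j$. By the wiring and
\eqref{eq:abstain}, every $v_i \in B_v$ then has
\[
q_{v_i}=\prod_{j=1}^k(1-s_{c_j})=\prod_{j=1}^k q_{w_j}\le(p+\eps)^k<p-\eps .
\]
So $s_{v_i}=0$ for all $i$ by \eqref{eq:produce}, that is, $\bfx[v]=0$.
\end{proof}

\begin{remark}
The theorem makes no claim about degrees, and we have not economized on edges.
Our graph has in-degree at most $2k$ and $O(k^2)$ edges per gate, against $l+1$
and $O(l)$ in~\cite{DH24}. The least valid $k$ satisfies $2\le k\le l+1$, and the
same argument recovers those sparser bounds. Use one player per circuit node, and
set $N(w)=\{u,v\}$ for a \NOR gate. For a \PURE gate, add players $c_j,d_j$ for
$1\le j\le k$ and a player $e$, with the edges $u\to c_j\to v$ and
$c_j\to d_j\to e\to w$. Read $s_u$ as $\bot$ unless it is $0$ or $1$.
Lemma~\ref{lem:nor} again handles \NOR gates and pure inputs. It also shows that
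$s_w\neq1$ implies $s_e\ne0$, and hence $s_{d_j}<1$ for all $j$. Then
$q_v=\prod_j q_{d_j}<p-\eps$, so $s_v=0$. This graph has in-degree at most $k$
and $O(k)$ edges per gate.
\end{remark}

\section{Open Problems}

We recall two of the questions raised in~\cite{DH24}, neither of which is settled
by the argument above.
\begin{itemize}
\item What is the hardness threshold for $\eps$-Nash equilibria that need not be
well supported? Lemma~\ref{lem:nor} fails for them. A player may produce with
small probability when it ought to abstain, and these errors accumulate over a
block.
\item Is finding an exact equilibrium \textsf{FIXP}-complete? Our gadgets only
force strategies to be $0$ or $1$, and do not simulate arithmetic on the values
in between.
\end{itemize}

\end{document}
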